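\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Exponential convergence of a distributed primal-dual algorithm:\\ A short velocity-based proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Li, Antsaklis and Lin: over a strongly connected digraph, a continuous-time primal-dual algorithm minimizes a strongly convex sum of nonconvex local costs exponentially fast, once a gain or the network is chosen suitably. We first observe that two linear combinations of the primal and dual velocities obey first-order consensus equations. We then bound their growth by the primal speed, and the decrease of the global cost by the speed of the network average. Adding the two bounds proves the theorem, with no error system and no matrix inequality. The argument also gives an explicit rate and a larger range of admissible gains, which does not depend on the strong convexity constant.
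\end{abstract}

\section{Introduction}

In distributed optimization, the agents of a network minimize a sum of private costs by exchanging states with their neighbors. A basic method is the primal-dual flow of Wang and Elia \cite{WE}, whose convergence for convex local costs over weight-balanced digraphs was proved in \cite{GC}. Later works weakened the assumptions on the costs. For instance, exponential convergence was obtained in \cite{LS,LN} with strong convexity imposed only on the sum, and in \cite{CB} under a restricted secant inequality over undirected graphs. Recently, Li, Antsaklis and Lin \cite[Theorem~2]{LAL} allowed both nonconvex local costs and weight-unbalanced digraphs. They showed that if the two consensus gains satisfy $\alpha^2>4\beta$, then a suitable gradient gain, or a suitable network, yields exponential convergence to the optimum.

The usual analysis constructs an equilibrium and measures the distance to it by a quadratic form \cite{GC,CB,LAL}. In \cite{LAL}, a storage matrix with two free entries is tuned until its derivative has a Kronecker factorization. The lack of passivity of the gradient is then estimated, and the two results are balanced through a third parameter. For the discrete-time algorithm over undirected graphs, Bin, Notarnicola and Parisini \cite{BNP} split the error into its average and its disagreement, and treat the latter by a Lyapunov equation. Both routes produce indefinite products of errors and gradient differences, which are absorbed by means of strong convexity.

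Three known ideas suggest a way around these products. Krasovskii's method measures velocities rather than errors, and was applied to primal-dual flows in \cite{FP}. Analyses of gradient tracking bound the disagreement by increments of the iterates \cite{NOS,QL}; the relation of that method to the Wang--Elia algorithm is discussed in \cite{BNP}. Finally, analyses of nonconvex discrete-time algorithms follow the global cost at the network average \cite{Yi,AY}. In \cite{Yi}, this leads to parameters that do not depend on the Polyak--\L ojasiewicz constant.

We combine these ideas to reprove \cite[Theorem~2]{LAL}. The contributions are as follows.
\begin{itemize}
\item The proof consists of two scalar differential inequalities, each obtained by completing one square, and their sum. The equilibrium appears only at the end, as the limit of the trajectory. No result of \cite{LAL} is used.
\item Under the same assumptions, the conclusion is stronger. Our condition covers every gain and network admitted by the explicit bounds of \cite{LAL}, and does not involve the strong convexity constant. The guaranteed rate is half of the standard rate of the centralized gradient flow.
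\end{itemize}

Section 2 collects the background, and Section 3 recalls the problem and the algorithm. Section 4 contains the proof. Section 5 gives an example, and Section 6 concludes.

\section{Preliminaries}

This section fixes the notation and records standard facts on convex functions and digraphs.

\emph{Notation}: We write $|\cdot|$ for the Euclidean norm on $\mathbb R^m$. A bold vector $\bm v\in\mathbb R^{Nm}$ has blocks $v_1,\dots,v_N\in\mathbb R^m$, and all blocks of $\bm 1_N\otimes y$ equal $y$.

\emph{Convex Analysis}: A differentiable $h:\mathbb R^m\to\mathbb R$ is $\mu$-strongly convex, where $\mu>0$, if and only if $h(y')\ge h(y)+\nabla h(y)^\top(y'-y)+\frac\mu2|y'-y|^2$ for all $y,y'$. It then has a unique minimizer $x^*$. Taking $y=x^*$, and separately minimizing both sides over $y'$, gives
\begin{equation}\label{eq:sc}
\frac{\mu}{2}|y-x^*|^2\le h(y)-h(x^*)\le\frac{1}{2\mu}|\nabla h(y)|^2 \qquad\text{for all } y.
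\end{equation}

\emph{Graph Theory}: Let $\mathcal G$ be a strongly connected digraph on $N\ge2$ nodes, with weights $a_{ij}\ge0$ that are positive exactly on the edges. Its Laplacian acts by $(\bm L\bm v)_i=\sum_j a_{ij}(v_i-v_j)$. By the Perron--Frobenius theorem, there is a unique positive vector $r$ with
\begin{equation}\label{eq:r}
\sum\nolimits_i r_i=1,\qquad \sum\nolimits_i r_ia_{ij}=r_j\sum\nolimits_i a_{ji}\quad\text{for all } j.
\end{equation}
On $\mathbb R^{Nm}$ we always use the \emph{weighted} inner product $\langle\bm u,\bm v\rangle=\sum_i r_iu_i^\top v_i$ and its norm $\|\cdot\|$. The average of $\bm v$ is $\bar v=\sum_i r_iv_i$, and its disagreement is $\bm v_\perp=\bm v-\bm 1_N\otimes\bar v$. Then
\begin{equation}\label{eq:split}
\|\bm v\|^2=|\bar v|^2+\|\bm v_\perp\|^2,\qquad \bm L\bm v=\bm L\bm v_\perp=(\bm L\bm v)_\perp .
\end{equation}
The number $\rho=\min\{\langle\bm v,\bm L\bm v\rangle:\bar v=0,\ \|\bm v\|=1\}$ does not depend on $m$. It is the generalized algebraic connectivity \cite{YCCK}, denoted by $\rho(L_G)$ in \cite{LAL}.

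\begin{lemma}\label{lem:graph}
We have $\rho>0$, and $\|\bm L\bm v\|\ge\rho\|\bm v_\perp\|$ for all $\bm v$.
\end{lemma}

\begin{proof}
By \eqref{eq:r}, $\langle\bm v,\bm L\bm v\rangle=\frac12\sum_{i,j}r_ia_{ij}|v_i-v_j|^2$. By connectivity, this vanishes only if $\bm v_\perp=\bm 0$, so $\rho>0$. Moreover, $\|\bm v_\perp\|\,\|\bm L\bm v\|\ge\langle\bm v_\perp,\bm L\bm v_\perp\rangle\ge\rho\|\bm v_\perp\|^2$.
\end{proof}

\section{Formulation and algorithm}

This section recalls the setting of \cite{LAL}. Agent $i$ holds a cost $f_i:\mathbb R^m\to\mathbb R$, possibly nonconvex, and the network seeks the minimizer $x^*$ of $\tilde f=\sum_i f_i$.

\begin{assumption}\label{ass:cost}
Every $f_i$ has an $l_i$-Lipschitz gradient, and $\tilde f$ is $\mu$-strongly convex.
\end{assumption}

\begin{assumption}\label{ass:graph}
The agents communicate over a strongly connected digraph $\mathcal G$.
\end{assumption}

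Given gains $\alpha,\beta,\gamma>0$, the algorithm is
\begin{equation}\label{eq:alg}
\dot{\bm x}=-\gamma\bm g(\bm x)-\bm L\bm z-\alpha\bm L\bm x,\qquad
\dot{\bm z}=\beta\bm L\bm x,
\end{equation}
where $\bm g(\bm x)$ has blocks $\nabla f_i(x_i)/r_i$. The map $\bm g$ is Lipschitz with constant
\[
\ell=\max\nolimits_i\, l_i/r_i ,
\]
so \eqref{eq:alg} has a unique $C^1$ solution on $[0,\infty)$ from every initial state. Note that $\mu\le\sum_i l_i\le\ell$. Since the average of $\bm g(\bm 1_N\otimes\bar x)$ is $\nabla\tilde f(\bar x)$, the average of $\bm g(\bm x)$ satisfies
\begin{equation}\label{eq:avg}
|\bar g(\bm x)-\nabla\tilde f(\bar x)|\le\|\bm g(\bm x)-\bm g(\bm 1_N\otimes\bar x)\|\le\ell\|\bm x_\perp\| .
\end{equation}

\section{Main results}

In this section, we derive one inequality for the disagreement and one for the average, and then add them.

Suppose that $\alpha^2>4\beta$. Let $c_1>c_2>0$ be the roots of $c^2-\alpha c+\beta=0$, and put
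\[
\sigma=c_1-c_2=\sqrt{\alpha^2-4\beta},\qquad \varepsilon=\gamma\ell/\rho .
\]
Since $\alpha c_k-\beta=c_k^2$, equations \eqref{eq:split} and \eqref{eq:alg} give the identity on which the proof rests:
\begin{equation}\label{eq:w}
\bm w_k:=(c_k\dot{\bm x}+\dot{\bm z})_\perp=-c_k\big[\bm L(c_k\bm x+\bm z)+\gamma\bm g(\bm x)_\perp\big],\qquad k=1,2.
\end{equation}
Along a solution, define
\[
S=\|\bm w_1\|^2+\|\bm w_2\|^2,\qquad
W=\frac{\|\bm w_1\|^2}{\rho c_1}+\frac{\|\bm w_2\|^2}{\rho c_2},\qquad
U=2\gamma\big(\tilde f(\bar x)-\tilde f(x^*)\big).
\]
These functions of $t$, as well as $\bm g=\bm g(\bm x(t))$, are locally Lipschitz and hence differentiable almost everywhere. Taking difference quotients shows that $\|\dot{\bm g}\|\le\ell\|\dot{\bm x}\|$ wherever $\dot{\bm g}$ exists.

\begin{theorem}\label{thm:ineq}
Let Assumptions \ref{ass:cost} and \ref{ass:graph} hold, and let $\alpha^2>4\beta$. Along every solution of \eqref{eq:alg}, for almost all $t$,
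\begin{enumerate}[i)]
\item $\dot W\le-S+2\varepsilon^2\|\dot{\bm x}\|^2$;
\item $\dot U\le-\gamma\mu U-|\dot{\bar x}|^2+\varepsilon^2\|\bm L\bm x\|^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Differentiating the right-hand side of \eqref{eq:w} gives the consensus equation $\dot{\bm w}_k=-c_k(\bm L\bm w_k+\gamma\dot{\bm g}_\perp)$. As $\bm w_k$ has zero average, $\langle\bm w_k,\bm L\bm w_k\rangle\ge\rho\|\bm w_k\|^2$, and so
\[
\frac{1}{\rho c_k}\frac{d}{dt}\|\bm w_k\|^2
\le-2\|\bm w_k\|^2+2\varepsilon\|\bm w_k\|\,\|\dot{\bm x}\|
\le-\|\bm w_k\|^2+\varepsilon^2\|\dot{\bm x}\|^2 .
\]
Summing over $k$ proves i). Next, averaging \eqref{eq:alg} gives $\dot{\bar x}=-\gamma\bar g$, whence
\[
\dot U=2\gamma\nabla\tilde f(\bar x)^\top\dot{\bar x}
=-\gamma^2|\nabla\tilde f(\bar x)|^2-|\dot{\bar x}|^2+\gamma^2|\nabla\tilde f(\bar x)-\bar g|^2 .
\]
The first term is at most $-\gamma\mu U$ by \eqref{eq:sc}. The last is at most $\varepsilon^2\|\bm L\bm x\|^2$ by \eqref{eq:avg} and Lemma~\ref{lem:graph}. This proves ii).
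\end{proof}

\begin{remark}
A variable $c\bm x+\bm z$, with $c$ a root of a different quadratic, was used in \cite[Lemma~5.3]{GC}. The roots $c_k$ are also implicit in \cite{LAL}, whose final storage function equals $\frac14\sum_k\|c_k(\bm x-\bm x^*)+(\bm z-\bm z^*)\|^2$ for an equilibrium $(\bm x^*,\bm z^*)$. The benefit of passing to velocities is that the input in i) becomes the speed $\|\dot{\bm x}\|$. Its average part is cancelled exactly by the term $-|\dot{\bar x}|^2$ in ii), which is present without any convexity.
\end{remark}

We can now prove convergence.

\begin{theorem}\label{thm:conv}
Let Assumptions \ref{ass:cost} and \ref{ass:graph} hold, let $\alpha^2>4\beta$, and suppose that
\begin{equation}\label{eq:cond}
\frac{\gamma\ell}{\rho}\le\theta:=\min\Big\{\frac{c_2}{2},\frac{\sigma}{4}\Big\}.
\end{equation}
Then every solution of \eqref{eq:alg} tends to an equilibrium $(\bm x^*,\bm z^*)$ with $\bm x^*=\bm 1_N\otimes x^*$. The error $E(t)=\|\bm x(t)-\bm x^*\|+\|\bm z(t)-\bm z^*\|$ satisfies
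\[
E(t)\le Ce^{-\gamma\mu t/2}E(0),
\]
where $C$ does not depend on the initial state. For a given graph, \eqref{eq:cond} holds for all $0<\gamma\le\theta\rho/\ell$. For a given $\gamma$, it holds after all weights are multiplied by any $\kappa\ge\gamma\ell/(\theta\rho)$.
\end{theorem}

\begin{proof}
Since $\bm w_k=c_k\dot{\bm x}_\perp+c_1c_2\bm L\bm x$, we have $\sigma\dot{\bm x}_\perp=\bm w_1-\bm w_2$ and $\sigma c_2\bm L\bm x=\bm w_2-(c_2/c_1)\bm w_1$. Therefore
\begin{equation}\label{eq:rec}
\|\dot{\bm x}_\perp\|^2\le 2S/\sigma^2,\qquad c_2^2\|\bm L\bm x\|^2\le 2S/\sigma^2 .
\end{equation}
Let $V=W+2\varepsilon^2U$. Using Theorem~\ref{thm:ineq} and \eqref{eq:split}, and then \eqref{eq:rec} with $\varepsilon\le c_2$ and $\varepsilon\le\sigma/4$, we get
\[
\dot V+2\varepsilon^2\gamma\mu U
\le-S+2\varepsilon^2\big(\|\dot{\bm x}_\perp\|^2+\varepsilon^2\|\bm L\bm x\|^2\big)
\le-S+\frac{8\varepsilon^2}{\sigma^2}S\le-\frac S2 .
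\]
By \eqref{eq:cond}, $S/2\ge\rho c_2W/2\ge\gamma\ell W\ge\gamma\mu W$. Thus $\dot V\le-\gamma\mu V$ almost everywhere, and $V(t)\le e^{-\gamma\mu t}V(0)$.

It remains to return to the state. By \eqref{eq:sc}, \eqref{eq:rec}, Lemma~\ref{lem:graph} and $S\le\rho c_1W$, each of $|\bar x-x^*|$, $\|\bm x_\perp\|$ and $\|\dot{\bm z}\|=\beta\|\bm L\bm x\|$ is at most a fixed multiple of $\sqrt V$. Hence $\bm x\to\bm x^*$. Integrating $\dot{\bm z}$ over $[t,\infty)$ shows that $\bm z$ has a limit $\bm z^*$, and that $E(t)$ is at most a fixed multiple of $e^{-\gamma\mu t/2}\sqrt{V(0)}$. The limit of a trajectory of a continuous vector field is an equilibrium. So $\bm w_1$, $\bm w_2$ and $\nabla\tilde f(\bar x)$, which are Lipschitz functions of the state, all vanish at $(\bm x^*,\bm z^*)$. With \eqref{eq:sc}, this bounds $\sqrt{V(0)}$ by a fixed multiple of $E(0)$.

Finally, multiplying the weights by $\kappa$ replaces $\rho$ by $\kappa\rho$ and leaves $r$, $\ell$ and $\theta$ unchanged.
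\end{proof}

\begin{remark}
Theorem~\ref{thm:conv} contains both alternatives of \cite[Theorem~2]{LAL}, the choice of the gain and the choice of the graph. It also covers the explicit ranges given in the proof of that theorem. Put $\underline r=\min_i r_i$, $\bar l=\max_i l_i$, $p_1=\alpha^2/2-\beta$ and $p_2=\alpha/2$. Both ranges require
\begin{equation}\label{eq:old}
\gamma p_1\Big(\frac\mu4+\bar l+\frac{2\bar l^{\,2}}{\mu}\Big)<\lambda_{\min}(M)\,\rho\,\underline r,
\qquad
M=\begin{bmatrix}\alpha p_1-\beta p_2&p_1\\ p_1&p_2\end{bmatrix}
=\frac12\sum_{k=1}^2c_k\begin{bmatrix}c_k^2&c_k\\ c_k&1\end{bmatrix}.
\end{equation}
The factor in parentheses is at least $(1+\sqrt2)\bar l>2\underline r\ell$. Testing $M$ on $(1,-c_1)^\top$ gives $\lambda_{\min}(M)\le c_2\sigma^2/2$, while $2p_1=c_1^2+c_2^2\ge c_1^2$. Hence \eqref{eq:old} implies
\[
\frac{\gamma\ell}{\rho}<\frac{c_2\sigma^2}{2c_1^2}\le\min\Big\{\frac{c_2}2,\frac\sigma8\Big\}\le\theta,
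\]
where we used $\sigma\le c_1$ and $4c_2\sigma\le(c_2+\sigma)^2=c_1^2$. As $\mu\to0$ with the other constants fixed, the gains allowed by \eqref{eq:old} shrink to zero, whereas \eqref{eq:cond} is unaffected.
\end{remark}

\section{An example}

This section shows that \eqref{eq:cond} is sharp up to a factor depending only on $\alpha$ and $\beta$.

Fix $\rho,\ell>0$ and $\alpha^2>4\beta$. Take $N=2$, $m=1$, $a_{12}=a_{21}=\rho/2$, $f_1(x)=\ell x^2/4$ and $f_2(x)=-\ell x^2/8$. Both assumptions hold, $r=(\frac12,\frac12)$, and $\rho$ and $\ell$ have their earlier meanings. Here $\bm g(\bm x)=H\bm x$ with $H=\mathrm{diag}\{\ell,-\ell/2\}$. For $s>0$, the pair $\bm x=e^{st}\bm v$, $\bm z=\beta s^{-1}e^{st}\bm L\bm v$ solves \eqref{eq:alg} if $T(s)\bm v=\bm 0$, where
\[
T(s)=s^2I+s(\alpha\bm L+\gamma H)+\beta\bm L^2 .
\]
This matrix is symmetric, and it is positive definite for large $s$. At $s=\alpha\rho/2$, its second diagonal entry is $\rho^2(2\alpha^2+2\beta-\alpha\varepsilon)/4$, which is negative when $\varepsilon\ge3\alpha$. In that case the least eigenvalue of $T(s)$ vanishes at some $s>0$. Thus the algorithm has unbounded solutions when $\gamma\ell/\rho\ge3\alpha$, while all its solutions converge when $\gamma\ell/\rho\le\theta$.

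\section{Conclusion}

This paper reproved the exponential convergence theorem of \cite{LAL} by following velocities instead of errors. The two roots of $c^2-\alpha c+\beta$ turned the disagreement dynamics into two consensus equations, and the decrease of the global cost cancelled the average part of their input. The sum of these two estimates gave convergence at rate $\gamma\mu/2$ under a single condition on $\gamma\ell/\rho$, which can be met through either the gain or the network.

\begin{thebibliography}{99}

\bibitem{WE}
J.~Wang and N.~Elia, ``Control approach to distributed optimization,'' in \emph{Proc. 48th Allerton Conference on Communication, Control, and Computing}, 2010, pp.~557--561.

\bibitem{GC}
B.~Gharesifard and J.~Cort\'es, ``Distributed continuous-time convex optimization on weight-balanced digraphs,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, no.~3, pp.~781--786, 2014.

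\bibitem{LS}
S.~Lee and H.~Shim, ``Blended dynamics approach to distributed optimization: Sum convexity and convergence rate,'' \emph{Automatica}, vol.~141, 110290, 2022.

\bibitem{LN}
M.~Li and M.~Nagahara, ``Exponential convergence of augmented primal-dual gradient algorithms for partially strongly convex functions,'' arXiv:2410.02192, 2024.

\bibitem{CB}
K.~Chakrabarti and M.~Baranwal, ``On linear convergence of PI consensus algorithm under the restricted secant inequality,'' arXiv:2310.00419, 2023.

\bibitem{LAL}
W.~Li, P.~J. Antsaklis, and H.~Lin, ``Primal-dual algorithm for distributed optimization: A dissipativity-based perspective,'' arXiv:2602.07196, 2026.

\bibitem{BNP}
M.~Bin, I.~Notarnicola, and T.~Parisini, ``Stability, linear convergence, and robustness of the Wang-Elia algorithm for distributed consensus optimization,'' arXiv:2204.10030, 2022.

\bibitem{FP}
D.~Feijer and F.~Paganini, ``Stability of primal-dual gradient dynamics and applications to network optimization,'' \emph{Automatica}, vol.~46, no.~12, pp.~1974--1981, 2010.

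\bibitem{NOS}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM Journal on Optimization}, vol.~27, no.~4, pp.~2597--2633, 2017.

\bibitem{QL}
G.~Qu and N.~Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Transactions on Control of Network Systems}, vol.~5, no.~3, pp.~1245--1260, 2018.

\bibitem{Yi}
X.~Yi, S.~Zhang, T.~Yang, T.~Chai, and K.~H. Johansson, ``Linear convergence of first- and zeroth-order primal-dual algorithms for distributed nonconvex optimization,'' arXiv:1912.12110, 2019.

\bibitem{AY}
S.~A. Alghunaim and K.~Yuan, ``A unified and refined convergence analysis for non-convex decentralized learning,'' arXiv:2110.09993, 2021.

\bibitem{YCCK}
W.~Yu, G.~Chen, M.~Cao, and J.~Kurths, ``Second-order consensus for multiagent systems with directed topologies and nonlinear dynamics,'' \emph{IEEE Transactions on Systems, Man, and Cybernetics, Part B}, vol.~40, no.~3, pp.~881--891, 2010.

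\end{thebibliography}

\end{document}
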